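# Scheduling bounded-degree dags with $O(PT_\infty)$ synchronizations, joins included

Claude

*Autonomous unpublished manuscript*

## Abstract

Rito and Paulino showed that Work Stealing can run a computation of work $T_1$ and span $T_\infty$ on $P$ dedicated processors with $O(PT_\infty)$ expected synchronization instructions. Their count covers the scheduler's deques. It omits the instructions that decide when a join is ready, and in a general dag the usual atomic counters need $\Theta(T_1)$ of these.

We show that $O(PT_\infty)$ suffices for both. We give a randomized online scheduler for dags of in-degree and out-degree at most two, on a machine with store buffers and unit-cost Compare-And-Swap. If nodes are pure and may be re-executed, it uses $O(T_1+PT_\infty)$ expected instructions, of which $O(PT_\infty)$ synchronize. This holds even if an oblivious kernel preempts or stops processors at will. On dedicated processors, a variant with the same bounds executes each node exactly once and gives sequential consistency to nodes that read and write shared memory. Neither version has the space guarantee of Work Stealing.

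The synchronization bound is optimal in the worst case, when values pass between processors only through synchronization. For large $P$, some dags force $\Omega(PT_\infty)$ synchronizations on every schedule of length $O(T_1/P+T_\infty)$, even offline and with recomputation.

## 1 Introduction

Work Stealing executes a computation of work $T_1$ and span $T_\infty$ on $P$ processors in expected time $O(T_1/P+T_\infty)$ [11]. In its standard form, a processor pays for a Compare-And-Swap (CAS) or a memory fence whenever it takes a node from its deque. Attiya et al. proved that concurrent deques cannot avoid such instructions [8]. Rito and Paulino got around this by keeping deques private and exposing one node per request [22]. Their Low Cost Work Stealing keeps the running time and executes $O(PT_\infty)$ synchronization instructions in expectation, however large the work is.

That theorem leaves three questions open.

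*Can the computation's own synchronization be bounded too?* The scheduler of [22] calls a procedure that executes a node and returns the nodes that have become ready. For a node with two predecessors, this procedure must decide which one finished last. In nested fork-join programs the decision needs synchronization only after a steal [13]. In a general dag it may be needed at almost every node, and the usual solution is an atomic counter per node [3]. The total is then $\Theta(T_1)$ again. So is the cost of fencing every write of a program that expects sequential consistency.

*Does the bound survive preemption?* The analysis in [22] has every processor run at every step. A preempted processor answers no requests, and its private work is out of reach.

*Can any scheduler do better?* The tightness argument in [22] concerns that algorithm only.

We address all three. A synchronization instruction publishes every earlier write of its processor, whichever thread made it. So when a thread needs a fence we set it aside and run other threads, and one CAS serves them all. Two difficulties arise. A processor with few threads gains little from each CAS, and a processor with many may be preempted before it publishes anything. We meet the first by having each processor steal after every pass over its threads, even when it is not idle. We meet the second by letting thieves discard unpublished work, in amounts that earlier published work pays for.

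### 1.1 Related work

Arora, Blumofe and Plaxton analyze Work Stealing under a kernel that decides which processors run [6]. They bound the time by $O((T_1+PT_\infty)/P_A)$, where $P_A$ is the average number of running processors. Against oblivious and adaptive kernels they use yield calls that restrict the kernel. Their deques synchronize on every pop. Blelloch et al. extend this scheduler to faulty processors, using an oracle that detects permanent failures [10].

Acar et al. study private deques [2] and, in heartbeat scheduling, amortize the cost of parallelism in nested fork-join programs [1]. Michael et al. [20] and Castañeda and Piña [12] remove fences from deque operations by allowing tasks to be repeated. These works do not bound the synchronization needed at the joins of a general dag. Static fence insertion [4] reduces the fences in a program's text, but one in a loop may still be executed a number of times proportional to the work.

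Re-execution is the standard remedy for asynchrony. It underlies the PRAM simulations of Martel et al. [19] and the task allocation algorithms of Alistarh et al. [5]. Bender and Phillips apply it to dags under an oblivious adversary, with processors picking random ready nodes [9]. This literature bounds work or time, and does not count fences separately.

Sharing one synchronization among many operations is the principle of Valiant's bulk-synchronous model [25]. Running a dag level by level takes $O(PT_\infty)$ synchronizations. However, every level then waits for the slowest processor and needs a barrier and a prefix sum. These take $\Theta(\log P)$ time when implemented with trees, and constant time if one assumes unit-cost fetch-and-add. Our scheduler uses neither barriers nor fetch-and-add.

Wu and Kung bound from below the number of nodes that must migrate when an unknown tree is scheduled [26]. Solomonik et al. prove synchronization trade-offs for dags from linear algebra [23]. Our lower bound counts synchronizations over all processors, lets each one publish any amount of data, and allows recomputation.

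We borrow several tools. Updating an immutable record by one CAS is Herlihy's method [16]. Our join protocol is a randomized two-process test-and-set (see [24]), built by alternating adopt-commit rounds [14] with conciliator rounds [7]. Splittable bags appear in parallel breadth-first search [18], and trees of resumed threads in latency-hiding Work Stealing [21]. The union bound over paths follows [11, 15].

### 1.2 Contributions

We present *Sweep Stealing*, a randomized scheduler for dags of in-degree and out-degree at most two. It does not know $T_1$ or $T_\infty$. All counts below include the joins.

1. **Preemption (Theorem 3.6).** For pure nodes and any oblivious kernel, it executes $O(T_1+PT_\infty)$ instructions in expectation, and only $O(PT_\infty)$ of them synchronize. It uses no yields, signals or failure detection, and all processors but one may stop forever.
2. **Sequential consistency (Theorem 3.7).** On dedicated processors, a variant executes every node exactly once, in expected time $O(T_1/P+T_\infty)$ and with $O(PT_\infty)$ expected synchronizations. Nodes may race on shared memory with reads and writes, and the outcome is sequentially consistent.
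3. **Optimality (Theorem 3.8).** For large $P$, some dags require $\Omega(PT_\infty)$ synchronizations in every schedule of length $O(T_1/P+T_\infty)$, if only synchronization makes values visible. Such dags exist for every order of parallelism from $P$ up to exponential in the span.

We do not bound space beyond the number of instructions executed. As in [6, 22], we do not charge for memory contention. The lower bound uses dags that are not series-parallel, and says nothing about nested fork-join programs.

### 1.3 Preliminaries

**Computations.** A computation is a dag with one root and one sink, in which each node has at most two predecessors and at most two successors. It has $T_1$ nodes, and $T_\infty$ nodes on a longest path. A node with two predecessors is a *join*, and its incoming edges are its *sides* 0 and 1. A node of larger in-degree must first be replaced by a binary tree of joins, which counts towards the span.

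Given the values of its predecessors, a node is executed in at most a known constant number of instructions. This yields its one-word value and the names of its successors, together with the side for each successor that is a join. The scheduler learns nothing else about the dag. Until Section 3.2, nodes are *pure*: the value is a function of the inputs, and execution has no other effect.

**Memory.** We use total store order. A write enters its processor's FIFO buffer and becomes *visible* when it leaves the buffer. A read returns the reader's newest buffered write to that location if there is one, and otherwise the value in memory. The *synchronization instructions* are fences and CAS. Both empty the buffer, and a CAS then acts atomically on memory. Every instruction has unit cost. Memory is unbounded and initially empty, and we never reuse it.

**Kernels.** A kernel is a sequence of events of two kinds: a given processor executes its next instruction, or the oldest write in a given buffer, if any, becomes visible. There are infinitely many events of the first kind. The kernel is *oblivious*: it may depend on the dag and the algorithm, but it is fixed before the random choices are made.

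Events are grouped into time steps, in each of which a processor executes at most one instruction. An execution of $I$ instructions therefore takes time $I/P_A$. Processors are *dedicated* if each executes an instruction in every time step.

## 2 Sweep Stealing

We describe the algorithm in three layers. Tokens turn the dag into a tree of small operations. Bags hold tokens in a form that can be split in constant time. Jobs make bags accessible to other processors.

### 2.1 Tokens and joins

A *token* is an immutable record of constant size. To *move* a token is to perform a constant number of instructions that return at most two new tokens. The scheduler will obey the following rule.

> **(R)** Initially the only *committed* token is Exec(root). Only committed tokens are moved. A token may be moved several times, but at most one of its moves is *committed*, and this is done by a later CAS of the processor that made the move. The tokens returned by that move then become committed.

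A committed token is *live* until one of its moves is committed. The committed tokens form a binary tree, in which $d(x)$ denotes the depth of $x$.

Each join $w$ has cells $X[w,i,r]$ for sides $i\in\{0,1\}$ and rounds $r\ge0$. A side holds a *preference* $b\in\{0,1\}$, which names the side that should execute $w$. There are four kinds of token.

- **Exec$(v)$** executes $v$. For each successor $w$ it returns Exec$(w)$ if $w$ is not a join, and Post$(w,i,0,1-i)$ if the edge is side $i$ of $w$. If $v$ is the sink, it returns Out.
- **Out** writes a pointer to itself in the cell *result*, unless it finds that cell filled. It returns nothing.
- **Post$(w,i,r,b)$** writes a pointer to itself in $X[w,i,r]$, unless it finds that cell filled. It returns Check$(w,i,r,b)$. Each Post token is given a fresh random bit, its *coin*, when it is created.
- **Check$(w,i,r,b)$** reads $X[w,1-i,r]$. There is a *conflict* if it finds a token with preference $1-b$. It then acts as in the table, where the coin is that of its parent Post.

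| | no conflict | conflict |
|---|---|---|
| $r$ even | *decide* $b$: return Exec$(w)$ if $b=i$, and nothing otherwise | return Post$(w,i,r+1,1-b)$ |
| $r$ odd | return Post$(w,i,r+1,b)$ | return Post$(w,i,r+1,\text{coin})$ |

Tokens carry the node values they need. Those of side $i$ carry that predecessor's value, and also the other predecessor's value once they have read a token of the other side.

By (R), all writes to a cell write the same pointer, so a late repetition does no harm. Also, a side's post is visible before its Check token is committed. This is the only ordering that the protocol needs.

**Lemma 2.1.** *Assume (R). For each join $w$, at most one token Exec$(w)$ is committed, and it carries the values of both predecessors. If both sides have started and neither has a live token, then exactly one has been committed.*

Proofs that are not given in the text are in the appendix. By Lemma 2.1 and induction over the dag, some token is live for as long as *result* is not visible. We measure all costs up to the moment it becomes visible.

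### 2.2 Bags and sweeps

A *bag* is empty, or a single token, or a pair $\langle L,R\rangle$ of nonempty bags. Pair$(L,R)$ returns $\langle L,R\rangle$, or just the other argument if one of them is empty.

A *sweep* is a left-to-right traversal of a bag that moves each token once. Its state is a deque of bags and one further bag $F$, the *focus*. Each of these bags is tagged *todo* or *done*. There are four *transitions*.

- **Descend.** If $F=\langle L,R\rangle$ is todo, push $R$ on the bottom of the deque and make $L$ the focus. Both are todo.
- **Move.** If $F$ is a todo token, move it. The bag of returned tokens becomes the focus, tagged done.
- **Switch.** If $F$ is done and the bottom entry is todo, exchange the two.
- **Ascend.** If $F$ and the bottom entry $L$ are both done, pop $L$ and make Pair$(L,F)$ the focus, tagged done.

The sweep is *finished* when the deque is empty and $F$ is done. Start$(A)$ has an empty deque and focus $A$, tagged todo unless $A$ is empty.

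Split$(Z)$ returns a sweep to keep and a bag to give away, the *gift*. If $Z$ is unfinished and its deque is empty, Split first makes one transition. If the deque is now nonempty, the gift is its top entry, without the tag, and the rest of the sweep is kept. Otherwise the sweep is finished, the gift is empty, and Start$(F)$ is kept.

All these structures are immutable. We use the purely functional deques of Kaplan and Tarjan, which support insertion and removal at both ends in worst-case constant time without modifying any existing record [17]. Every operation above therefore takes constant time.

### 2.3 The Sweep Stealing algorithm

Each processor $p$ owns a word slot$[p]$, which points to a *job*. A job has two fields, changed only by CAS. The field *thief* is initially nil and is set at most once. The field *state* points to an immutable record of one of three kinds:

- Open$(Z)$: the sweep $Z$ is in progress.
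- Swept$(A,V)$: the owner finished the sweep with bag $A$, and *claims* a share of job $V$.
- Robbed$(Z,B)$: the sweep was split into $Z$ and the gift $B$.

A job in one of the last two states is *closed*, and its state never changes again. It is later *replaced* in its slot by a new job. NewJob$(Z)$ creates a job with state Open$(Z)$. Initially one slot has a job that sweeps Exec(root), and the others have jobs that sweep the empty bag.

A sweep has a *lone writer* if its deque is empty and its focus is a single todo Post or Out token.

**Algorithm 1: Sweep Stealing**

```
procedure Scheduler                                 (processor p)
 1  g ← 1
 2  while result is empty do
 3      Help(uniformly random index)
 4      J ← slot[p];  s ← J.state
 5      if s is closed or J.thief ≠ nil then
 6          Help(p)
 7      else
 8          Z ← the sweep of s after g transitions, or fewer if it finishes
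 9          if Z is unfinished then
10              ok ← CAS(J.state, s, Open(Z));  if ok then g ← 2g
11          else
12              V ← slot[uniformly random index]
13              ok ← CAS(J.state, s, Swept(focus of Z, V))
14          if not ok then g ← ⌈g/2⌉

procedure Help(q)
15  J ← slot[q];  s ← J.state
16  if s is open then
17      if J.thief ≠ nil then Rob(J, s)
18  else if s = Robbed(Z, B) then
19      CAS(slot[q], J, NewJob(Z))
20  else                                            (s = Swept(A, V))
21      u ← V.state;  K ← V.thief
22      if u is open then
23          if K = nil then CAS(V.thief, nil, J) else Rob(V, u)
24      else
25          B ← the gift in u if u is Robbed and K = J, otherwise empty
26          CAS(slot[q], J, NewJob(Start(Pair(B, A))))

procedure Rob(V, u)                                 (u = Open(Z))
27  if Z has a lone writer x whose cell is empty then
28      CAS(cell of x, empty, x)
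29  else CAS(V.state, u, Robbed(Split(Z)))
```

We pad Help to a fixed number of instructions. The last one is always a CAS, on a private word if there is nothing to do. Before that CAS, Help writes only to fresh records that nobody else can reach. Lines 27–28 ensure this, by making the write of a lone writer a separate action. Lines 12–13 also have fixed length.

A *claim* is a successful CAS at line 13. Any processor can carry a claim forward: it sets the victim's thief field, robs the victim, and puts the gift in the claimant's next job.

**Lemma 2.2.** *Algorithm 1 obeys (R). Each live token is held by exactly one job. When a job closes, its tokens pass to its replacement, except that a gift passes to the replacement of its thief. A job with state Swept$(A,V)$ is not replaced while $V$ is open.*

To measure progress, view a sweep as one binary tree. A spine leads from the root to the focus, with one spine node per deque entry, top entry first. A todo entry is the right child of its spine node, and a done entry is the left child. If the path from the root to a token $x$ has $a$ left edges and $b$ right edges, the *level* of $x$ is
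$$
\lambda(x)=5d(x)-a-2b-\begin{cases}3&\text{if $x$ is in a done bag,}\\0&\text{otherwise.}\end{cases}
$$

**Lemma 2.3.** *Follow a downward path of the token tree during an execution. The level of its live token never decreases within a job, and increases by at least one from each job to the next. A path that reaches depth at most $h$ therefore passes through at most $5h+1$ jobs.*

*Proof.* Descend and Switch leave the tree unchanged, and Ascend can only remove edges. Move gains 5 in depth, and loses at most 2 for a new edge and 3 for the tag. There are five ways to reach the next job.

- A token of a Swept bag gains 3 from its tag and loses at most 2 for a right edge at line 26.
- A token of a finished sweep that Split restarts gains 3.
- A token that is kept when the top entry is removed gains at least 1, as its root edge disappears.
- A token of a todo gift gains 2 from its right edge and loses at most 1 for a left edge at line 26.
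- A token of a done gift gains 4 and loses at most 1.

The level starts at 0 and is at most $5h$. ∎

## 3 Analysis

Let $N$ be the number of committed tokens, $H$ their maximum depth, and $C$ the number of claims. We first bound the cost in terms of these quantities, and then bound each of them.

The *closing events* of a job $V$ are the following:

- its thief is set;
- after that, its state changes from one open state to another;
- the cell of a lone writer becomes filled in memory, where the writer belongs to an open state of $V$ that is current at some moment after the thief is set;
- it closes.

Only line 10 changes one open state into another, and the owner tests the thief field before each attempt. So the second event occurs at most once, and the third at most twice. A job has at most five closing events.

**Lemma 3.1.** *Suppose job $J$ is in slot $q$ at moment $t$, and a call Help$(q)$ starts after $t$. Between $t$ and the end of the call, the following happens.*

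1. *If at $t$ the job $J$ is open and its thief is set, a closing event of $J$ occurs.*
2. *If at $t$ its state is Swept$(A,V)$ and $V$ is open, a closing event of $V$ occurs.*
3. *If at $t$ its state is Robbed, or is Swept$(A,V)$ with $V$ closed, $J$ is replaced.*

**Lemma 3.2.** *At any moment, the processors have executed $O(C+P(H+1))$ synchronization instructions, and $O(N+C+P(H+1))$ instructions in all.*

**Lemma 3.3.** *With probability at least $1-\varepsilon$, throughout the execution $N=O(T_1+\ln(1/\varepsilon))$ and $H=O(T_\infty+\ln(1/\varepsilon))$.*

### 3.1 Bounds on the number of claims

An oblivious kernel does not by itself make the outcomes of steal attempts independent. A slow attempt could reveal its victim through a partial effect, and so influence when other attempts begin. The padding in Algorithm 1 rules this out.

A *probe* is an execution of line 3 (a *help probe*) or of lines 12–13 (a *claim probe*). A probe has fixed length and affects no other processor before its final CAS. Its random index therefore has no influence on when it ends, or on anything other processors do before then. Nor does the index affect whether a claim probe succeeds.

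So we may fix all coins and reveal each index only at the final CAS of its probe. The *history* at a given moment consists of the coins and the indices revealed so far. It determines the published state. It also determines when the next probe ends, its kind, when it began and, for a claim probe, whether it succeeds. The index of that probe is uniform given the history.

Fix $h$. A string in $\{0,1\}^h$ defines a *lineage*. This is the path in the token tree that starts at the root and takes the child named by the next bit. It stops when there is no such child or the bits run out.

The *milestones* of a job $J$ are the first claim that names $J$, the closing events of $J$, the closing events of the job that $J$ claims, the replacement of $J$ and, if $J$ is robbed, the replacement of its thief. There are at most 13.

Cut the execution into *phases* of $2P$ claims each. A phase is *bad* for a lineage if it is completed, the lineage has a live token at its start, and the job then holding that token has no milestone during the phase.

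**Lemma 3.4.** *Given the history at its start, a phase is bad for a fixed lineage with probability at most $1/e$.*

**Lemma 3.5.** *Let $n=\lceil4(66h+13+\ln(1/\varepsilon))\rceil$. The probability that $H\le h$ and $C>2Pn$ is at most $\varepsilon$.*

*Proof.* If both hold, some token is live at the end of phase $n$, so some lineage had a live token throughout the first $n$ phases. By Lemma 2.3, at most $a=13(5h+1)$ of these phases are not bad for it. By Lemma 3.4, a fixed set of $n-a$ phases is entirely bad with probability at most $e^{a-n}$. There are at most $2^n$ such sets and $2^h$ lineages. The probability is thus at most $2^{h+n}e^{a-n}\le e^{h+a-0.3n}\le\varepsilon$. ∎

**Theorem 3.6.** *Consider a dag of pure nodes, with in-degree and out-degree at most two, and any oblivious kernel. Sweep Stealing computes the value of the sink. With probability at least $1-\varepsilon$ it executes*
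$$
O\big(T_1+P(T_\infty+\ln(1/\varepsilon))\big)
$$
*instructions, of which $O(P(T_\infty+\ln(1/\varepsilon)))$ are synchronization instructions. The expectations are $O(T_1+PT_\infty)$ and $O(PT_\infty)$.*

*Proof.* The value is correct by Lemmas 2.1 and 2.2. Apply Lemma 3.3 with $\varepsilon/2$, and Lemma 3.5 with $\varepsilon/2$ and the resulting bound $h$ on $H$. Lemma 3.2 then bounds every prefix of the execution in which *result* is not visible. The kernel supplies infinitely many instructions, so *result* becomes visible within these bounds. Integrating the tails gives the expectations. ∎

### 3.2 Nodes with side effects

Now let each node also read or write one word of a shared memory, disjoint from the scheduler's. An execution is *sequentially consistent* if its outcome is that of executing the nodes one at a time, in some order that respects the edges. The dag may depend on the values read. We require that every sequentially consistent execution unfold a dag as in Section 1.3, and we let $T_1$ and $T_\infty$ be upper bounds over all of them.

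Such nodes cannot be repeated, so only the owner may move a job's tokens. The *exactly-once variant* makes three changes to Algorithm 1.

- Help omits its calls to Rob.
- Line 8 ignores $g$. It continues until the sweep finishes or *J.thief* is set, which it tests by an ordinary read after each transition.
- At line 6, if $s=\text{Open}(Z)$, the owner executes CAS(*J.state*, $s$, Robbed(Split$(Z)$)) instead of Help$(p)$.

**Theorem 3.7.** *Under any kernel, the exactly-once variant executes no node twice and is sequentially consistent. On dedicated processors, with probability at least $1-\varepsilon$, it executes the whole dag in time $O(T_1/P+T_\infty+\ln(1/\varepsilon))$ with $O(P(T_\infty+\ln(1/\varepsilon)))$ synchronization instructions. The expectations are $O(T_1/P+T_\infty)$ and $O(PT_\infty)$.*

This does not contradict [8]. Each thread still has a synchronization instruction between any two of its accesses, but many threads share that instruction.

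### 3.3 A matching lower bound

In a *schedule*, each processor executes at most one node per time step, and may also synchronize at the end of the step. Nodes may be executed repeatedly. Processor $p$ may execute $v$ only if each predecessor of $v$ was executed earlier, either by $p$ or by a processor that has since synchronized. The sink must be executed.

Any scheduler that treats node values as opaque produces such a schedule when processors are dedicated and buffers drain only at synchronization instructions. This kernel is allowed in both theorems above.

**Theorem 3.8.** *For every $c\ge1$ there are $P_0$ and $\delta>0$ with the following property. Let $P\ge P_0$, let $W\ge P$ be a power of two, and let $D\ge\max(P_0,\log_2W)$ be an integer. There is a dag of in-degree and out-degree at most two, with $T_1=\Theta(WD)$ and $T_\infty=\Theta(D)$, for which every schedule of length at most $c(T_1/P+T_\infty)$ has at least $\delta PT_\infty$ synchronizations.*

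By Markov's inequality, a randomized scheduler with expected time $O(T_1/P+T_\infty)$ then needs $\Omega(PT_\infty)$ synchronizations in expectation on these dags.

## 4 Comparison with Work Stealing

Consider the $n\times n$ grid of a dynamic program, in which each entry depends on its upper and left neighbors. It has work $n^2$, span $2n-1$ and $(n-1)^2$ joins. With an atomic counter per join, both classical Work Stealing and Low Cost Work Stealing execute $\Theta(n^2)$ synchronization instructions. Sweep Stealing executes $O(Pn)$ in expectation, without knowing that the dag is a grid.

Next, consider a racy program with work $n$, span $O(\log n)$ and $\Theta(n)$ writes. Fencing every write costs $\Theta(n)$ fences under any scheduler. On dedicated processors, Theorem 3.7 gives sequential consistency with $O(P\log n)$ expected synchronizations in all.

Finally, suppose a processor stops forever while it has an assigned node. Neither form of Work Stealing then finishes. For pure nodes, the bounds of Theorem 3.6 are unaffected.

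Work Stealing keeps important advantages. It runs depth-first, which gives good locality and a space bound for fork-join programs [11]. A sweep is breadth-first, and our constants are large. For race-free nested fork-join programs on dedicated processors, the scheduler of [22] already achieves $O(PT_\infty)$ and is the simpler choice.

## 5 Conclusion

For dags of in-degree and out-degree at most two, scheduling in time $O(T_1/P+T_\infty)$ takes $\Theta(PT_\infty)$ synchronizations in the worst case, joins included. The lower bound holds for dedicated processors that know the dag and publish values only by synchronizing. The upper bound holds online. It extends to arbitrary oblivious preemption when nodes are pure, and to sequentially consistent reads and writes when processors are dedicated.

We have not shown that the synchronization bound holds against an adaptive kernel, or for nodes that perform their own read-modify-write operations. It is also open how much space is needed to attain it.

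## Appendix: Proofs

**Proof of Lemma 2.1.** Consider committed moves only. Let $r$ be the smallest round in which a side decides, and say side $i$ decides $b$ there. Suppose the other side reaches round $r$.

If its preference is $b$, it sees no conflict and decides $b$. If its preference is $1-b$, then side $i$ must have found its cell empty. The post of side $i$ was visible by then, so it became visible before the other post. The other side therefore sees a conflict and changes to $b$. Side $i$ posts nothing more, so the other side keeps $b$ in round $r+1$ and decides $b$ in round $r+2$.

All decisions thus agree, and only side $b$ returns Exec$(w)$. That side began with preference $1-b$. It has therefore seen a conflict and holds both values. A side that has started and has no live token has decided, which gives the last statement. ∎

**Proof of Lemma 2.2.** Every record is written before the CAS that first makes it reachable, so it is visible to anyone who reaches it. Pointers are not reused. Hence the states of a job form a single sequence, each derived from the previous one, and a job is replaced at most once.

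A move is committed by the successful CAS, at line 10, 13 or 29, of the processor that made it. That CAS removes the token from the state. The tokens it returned are in done bags, and only Start makes them todo again. A sweep produced by Start is advanced only after it has been published. So only committed tokens are moved.

It remains to follow tokens from one job to the next. Lines 19 and 26 pass the kept sweep or the Swept bag to the replacement. Line 26 is reached only after the claimed job has been seen closed.

A job $V$ is robbed only after its thief has been set to some job $K$. By line 23, $K$ has state Swept$(\cdot,V)$. Any call that replaces $K$ reads the final state of $V$ and then reads $V.\mathit{thief}=K$, so it includes the gift. No other job passes the test at line 25. Tokens are therefore neither lost nor duplicated. ∎

**Proof of Lemma 3.1.** In case 3, either $J$ is replaced before the call reads the slot, or the call reaches line 19 or 26. After that CAS, $J$ is no longer in the slot.

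In cases 1 and 2, let $U$ be the open job concerned, and suppose no closing event of $U$ occurs in the interval. Then $U$ stays open, so $J$ stays in its slot, and the call reads an open state of $U$.

If the call finds the thief of $U$ to be nil, that field is set by the end of line 23, a contradiction. Otherwise the thief was set before $t$. The state of $U$ then does not change in the interval, and the call executes Rob on it. Either line 28 is reached, and a cell that was read empty is filled by the end of the call, or the CAS at line 29 succeeds. Both are closing events. ∎

**Proof of Lemma 3.2.** Each robbed job is named by the claim of its thief, so at most $C$ jobs are robbed. At most $2C$ jobs close, and at most $P+2C$ are ever installed.

*Iterations.* An iteration of the loop has two CAS instructions, and $O(1)$ instructions outside line 8. At most $P$ iterations are incomplete. The complete ones are of four types.

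- *Those that reach line 6.* By Lemma 3.1, such an iteration contains the replacement of the job $J$ read at line 4, or a closing event of $J$ or of the job it claims. There are at most 11 per job.
- *Failures at line 10 or 13.* The job was robbed during the iteration. This happens at most once per job, so there are at most $C$.
- *Claims.* There are $C$.
- *Successes at line 10.* Each doubles $g$. For each processor, their number is at most its number of failures plus $\log_2$ of its current $g$.

A sweep started on $n$ tokens has at most $4n$ transitions, and removing entries only shortens it. Hence $g\le8N\le2^{H+4}$. The number of iterations is thus $O(C+P(H+1))$.

*Committed transitions.* Let $M$ be their number. There are at most $N$ Moves. After a Switch, the leftmost token of the focus stays in the focus until it is moved, because the focus is never given away. So there are at most $N$ Switches. Each Ascend pops an entry made by a Switch.

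Each Descend pushes a nonempty todo entry. This entry is later switched, or is given away, or is still present. At most $C$ entries are given away, and at most $N$ are present since they are disjoint. Altogether $M\le5N+C$.

*Uncommitted transitions at line 8.* Consider an iteration that fails or is incomplete. It makes at most $g$ transitions. If $g>1$, charge them to the processor's latest doubling from $g/2$ to $g$, which committed $g/2$ transitions. A failure returns the value to $g/2$, so no doubling is charged twice. The total is at most $2M+C+P$. ∎

**Proof of Lemma 3.3.** Fix all random indices. A coin has no influence on the execution until a Check move in an odd round sees a conflict and examines it.

Call an odd round $r$ of a join *contested* from the first moment that some Check move in it, committed or not, sees a conflict. At that moment both Post tokens of the round are committed, and neither coin has been examined. At least one post is visible, namely that of the checking side. The *leader* is the side whose post became visible first. Call the round *lucky* if both coins equal the leader's preference in round $r$. Given the past, this has probability $1/4$.

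We claim that a Post of round $r+2$ is committed only if round $r$ is contested and unlucky. Such a Post requires a conflict in round $r+1$, so the two sides must leave round $r$ with different preferences. Every Check move in round $r$ of the side whose post became visible second sees the other post.

If the round is never contested, the two preferences were therefore equal, and neither changed. If it is lucky, the second side takes its coin, and the leader keeps its preference or takes its coin. In both cases they leave round $r$ with equal preferences. This proves the claim.

It follows that each join has at most one lucky round. If join $w$ has $U_w$ unlucky contested rounds, it uses at most $2U_w+3$ rounds, and each side has at most $4U_w+6$ tokens.

Take a set of at most $s$ joins, and list their contested rounds in the order in which they become contested. At most $s$ of them are lucky. Hence
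$$
\Pr\Big[\sum_wU_w\ge m\Big]\le\Pr[\mathrm{Bin}(m,1/4)\le s]\le2^s(7/8)^m .
$$
Applied to all joins, this bounds $N$.

The ancestors of a token follow a path of the dag from the root. Every such path is a prefix of one of at most $2^{T_\infty}$ paths, each described by its string of choices among outgoing edges. Apply the inequality to the joins on each of these, with $s=T_\infty$, and take a union bound. This bounds $H$. ∎

**Proof of Lemma 3.4.** Let $J$ hold the lineage's live token $x$ at the start of the phase. We choose a kind of probe and a target slot, as a function of the history. The choice is such that a probe of this kind, lying within the phase and drawing the target, forces a milestone of $J$. For claim probes we count only successful ones.

- *$J$ is open and no claim names it.* Choose claim probes and the slot of $J$. Either the probe reads $J$ and claims it, or $J$ has been replaced.
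- *$J$ is open and is claimed by a job $K$.* By Lemma 2.2, $K$ is still in its slot. Choose help probes and that slot, and apply Lemma 3.1(2).
- *$J$ is closed and $x$ is not in a gift.* Choose help probes and the slot of $J$, and apply Lemma 3.1(2) or (3).
- *$x$ is in the gift of $J$.* The thief of $J$ has not been replaced. Choose help probes and the thief's slot, and apply Lemma 3.1(3).

A completed phase has $2P$ claims, and at most $P$ of them belong to iterations that began before the phase. It therefore wholly contains at least $P$ help probes and at least $P$ successful claim probes.

If the phase is bad, then among the probes of the chosen kind that begin in the phase, the first $P$ to end all miss the target. Whether a probe is one of these is determined before its index is revealed. The probability is at most $(1-1/P)^P\le1/e$. ∎

**Proof of Theorem 3.7.** Only the owner changes the state of a job, so every CAS on a state succeeds and no move is repeated. Lemmas 2.1–2.3 hold as before.

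*Sequential consistency.* Order the nodes' accesses as follows. Place a write at the moment it becomes visible. Place a read served from memory at the moment it is executed. Place a read served from the buffer just after the write it returned. For a finite prefix of the execution, first let all buffers drain.

In this order every read returns the latest preceding write to its location. Each access lies between the execution of its node and the CAS that commits that move. A node is executed only after the moves of its predecessors have been committed. So the order respects the dag.

*Size of the token tree.* Every prefix of the execution is sequentially consistent, so the bounds $T_1$ and $T_\infty$ apply to it. The proof of Lemma 3.3 remains valid when the dag depends on the execution. Indeed, when a round of a join becomes contested, both predecessors have been executed. It is then already known whether the join lies on the path described by a given string.

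*Cost.* On dedicated processors there is a constant integer $\beta$ such that an open job closes within $\beta$ time steps after its thief is set. This is because the owner tests the field every $O(1)$ instructions. Lemma 3.1 still holds, except in the cases where its proof uses Rob. In those cases the thief of the open job was already set at $t$, so that job closes within $\beta$ steps.

Each job thus accounts for $O(1)$ iterations at line 6 and at most one at line 10. No iteration fails, and the bound $M\le5N+C$ is unchanged. So Lemma 3.2 holds.

*Claims.* Use phases of $(\beta+2)P$ claims. A processor makes at most one claim per time step, so a completed phase lasts more than $\beta$ steps. In the cases where Lemma 3.1 used Rob, a milestone now occurs in the phase regardless of the probes. The other cases of Lemma 3.4 are unchanged.

Lemma 3.5 follows with $(\beta+2)P$ in place of $2P$. We conclude as in Theorem 3.6, with $P$ instructions per time step. ∎

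**Proof of Theorem 3.8.** Let $k>4608c$ be a power of two. Put $\Delta=2k+1$ and $P_0=\lceil288c\Delta k\rceil$.

*The dag.* There are permutations $\pi_0,\dots,\pi_{\Delta-1}$ of $\{1,\dots,W\}$ such that $\bigcup_i\pi_i^{-1}(A)$ has more than $W/2$ elements whenever $|A|\ge W/k$. To see this, choose them at random. For fixed sets with $|A|=W/k$ and $|B|=W/2$, the union lies in $B$ with probability at most $2^{-\Delta W/k}<4^{-W}$. There are at most $4^W$ pairs $(A,B)$.

Take layers $0,\dots,D$ of $W$ nodes each. Node $x$ of layer $j$ has edges to nodes $x$ and $\pi_{j\bmod\Delta}(x)$ of layer $j+1$, merged if they coincide. Add a complete binary out-tree whose leaves are layer 0, and a complete binary in-tree whose leaves are layer $D$.

Then $DW\le T_1\le2DW$ and $D\le T_\infty\le4D$, so the schedule has length at most $6cDW/P$. Any $\Delta$ consecutive transitions between layers use all the permutations. This gives:

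> $(*)$ Any $W/k$ nodes of layer $j$ have more than $W/2$ ancestors in each layer $j'\le j-\Delta$.

*Windows.* Let $s_j$ be the first step by the end of which at least $W/2$ nodes of layer $j$ have been executed. The edges $x\to x$ make $s_j$ strictly increasing. By $(*)$, before step $s_j$ each layer $j'\ge j+\Delta$ has fewer than $W/k$ executed nodes.

Let $m=\lfloor D/(3\Delta)\rfloor$, so that $D\le6\Delta m$. For $j=0,3\Delta,\dots,3\Delta(m-1)$, *block* $j$ has the *window* of steps $s_j,\dots,s_{j+3\Delta}$ and the *middle layers* $j+\Delta+1,\dots,j+2\Delta$. Each step lies in at most two windows.

The window lengths sum to at most $72c\Delta mW/P$, and there are at most $36c\Delta mW$ node executions in all. So at least $m/2$ blocks are *good*, meaning that the window has length at most $\tau=288c\Delta W/P$ and the middle layers are executed at most $144c\Delta W$ times in total. Note that $\tau\le W/k$.

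*A good window has many synchronizations.* Suppose that at most $W/(8\tau)$ processors synchronize in the window of a good block $j$. Call a middle-layer node *hidden* if it is executed neither before the window nor, within the window, by one of these processors. Each middle layer has at most $W/k+W/8\le W/4$ nodes that are not hidden.

If processor $p$ executes a node $v$ in the window, then $p$ also executes every hidden ancestor $u$ of $v$. To see this, fix a path from $u$ to $v$. Going backwards along it, choose for each execution an execution of the preceding node that permits it. The chosen execution of $u$ is not before the window, so all of them lie in the window. Its processor does not synchronize there. The next execution on the path is therefore by the same processor, and so on up to $v$.

At least $W/2-W/k\ge W/4$ nodes of layer $j+3\Delta$ are executed in the window. Assign each of them to one processor that executes it there. A processor receives at most $\tau\le W/k$ nodes. We can therefore greedily form $k/8$ disjoint groups of processors, each assigned at least $W/k$ and fewer than $2W/k$ nodes.

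By $(*)$, the nodes of a group have more than $W/4$ hidden ancestors in each middle layer, and the group executes all of these. The middle layers are thus executed more than
$$
\frac k8\cdot\Delta\cdot\frac W4>144c\Delta W
$$
times, which contradicts goodness.

Each good window therefore contains more than $W/(8\tau)=P/(2304c\Delta)$ synchronizations. There are at least $m/2$ good windows, each synchronization lies in at most two of them, and $m\ge T_\infty/(24\Delta)$. The total is at least $\delta PT_\infty$, where $\delta>0$ depends only on $c$. ∎
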